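\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Zq}{\mathbb{Z}_{p^r}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Rmax}{\mathcal{R}^{\max}}
\newcommand{\Ravg}{\mathcal{R}^{\mathrm{avg}}}
\allowdisplaybreaks

\begin{document}
\title{How Fast Can Modulo Prime-Power Sums Be Computed?\\ Maximal Error and Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of the modulo-$p^r$ sum of $K$ codewords over a symmetric Multiple-Access Channel (MAC), such as a channel with additive noise. Let $C_g$ be the rate of group codes and $C_g+\Delta$ the cut-set bound. For modulo-4 sums and every $K$, we show that the capacity region under maximal error probability is $\sum_j(R_j-C_g)^+\le\Delta$. Under average error probability the total gain over group codes modulo 4 is at most $2\Delta$, and Quasi Group Codes (QGC) approach this gain as $K\to\infty$. This also gives the minimum sum rate in the K\"orner--Marton problem for $K$ symmetric sources over $\ZZ_4$, up to a term that vanishes as $K\to\infty$. For all prime powers, we find the corner points of the maximal-error region, and show that the total gain under average error is bounded in $K$. When the inputs are multiplied by units known only to the receiver, we find the capacity region for all prime powers under both criteria. With known coefficients and $\Delta>0$, the average-error region for fixed $K\ge2$ remains open.
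\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} 1979, K\"orner and Marton showed that two encoders sharing a linear code can convey the modulo-two sum of their sources without conveying the sources \cite{KM}. Nazer and Gastpar carried the idea over to the MAC \cite{NG07}. For symmetric sources and channels over a prime field, these schemes meet the cut-set bound. Over $\Zq$ with $r\ge2$, the natural replacement for a linear code is a group code, and it can fall short of that bound. A group code contains $p^s$ times each of its codewords, so it has many words in a subgroup on which the channel may be weak. The resulting loss was determined in \cite{CF,SP}.

Part of the loss can be recovered by giving up closure under addition. This was done with transversal group codes in \cite{HSP15}. Heidari and Pradhan \cite{HP} then obtained higher rates with QGC's, whose index vectors are typical for an auxiliary distribution; see also \cite{HSP17}. These results are inner bounds. They leave open how much of the loss an arbitrary code can recover, and we know of no published outer bound for these problems that improves on the cut-set bound.

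We answer this question exactly in several settings, all for symmetric channels. Let $C_g$ be the rate of group codes, let $C_g+\Delta$ be the cut-set bound, and call $\sum_j(R_j-C_g)^+$ the \emph{total gain} of a rate tuple.
\begin{itemize}
\item \emph{Maximal error.} Over $\ZZ_4$, for any number of users, a rate tuple is achievable if and only if its total gain is at most $\Delta$. For two users the best equal rate is therefore that of transversal group codes, and the improvement in \cite{HP} is out of reach of every code under this criterion. For every $p^r$ we determine the corner points of the region. Over $\ZZ_{p^2}$, when all transition probabilities are positive, we also determine the slope at the corners.
\item \emph{Average error, many users.} Over $\ZZ_4$ the total gain is at most $2\Delta$, and sparse QGC's approach $2\Delta$ as the number of users grows. This gives the sum capacity, and the minimum sum rate for symmetric sources, within a vanishing additive term. For every $p^r$ the total gain is bounded, so $C_g$ is the limiting capacity per user.
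\item \emph{Unknown coefficients.} Suppose the inputs are multiplied by units known only to the receiver, which decodes the weighted sum. Then, for every $p^r$ and under either criterion, a tuple is achievable if and only if its total gain is at most $\Delta$.
\end{itemize}
We do not determine the two-user average-error region, which is the setting of \cite{HP}.

That the two error criteria can give different regions for a MAC is due to Dueck \cite{Dueck}. An outer bound below the cut-set bound for modulo sums over an erasure MAC appears in \cite{KHN}. Sumset inequalities were used in converses for interference channels in \cite{EO}. Closest in method is the work of Sun \cite{Sun}, who uses confusability and the Pl\"unnecke--Ruzsa inequality for a three-encoder linear computation problem over a field. Playing multiplication by $p$ against reduction modulo $p$ is a device used, for $p=2$ and subsets of $\ZZ^D$, by Green, Manners and Tao \cite{GMT}. Capacity results need such inequalities with exact coefficients. Lemmas \ref{lem:sumset} and \ref{lem:entropy} supply them in the cases above.

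Section \ref{sec:prelim} sets up the model, and Section \ref{sec:prop} states the inequalities and two packing bounds. Section \ref{sec:mac} treats the MAC. Section \ref{sec:source} deduces the source coding result from it, and Section \ref{sec:concl} lists what remains open. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Vectors and matrices are bold, sets are usually calligraphic, and $[a:b]=\{a,\dots,b\}$. Logarithms are in base 2, $h_2$ is the binary entropy function, and $x^+=\max\{x,0\}$. As in \cite{HP}, $H_s=p^s\Zq$, and $[\mb x]_s$ is the componentwise residue of $\mb x$ modulo $p^s$. For a random vector $\mb Z$ and a set $\mc A$ in $\Zq^n$, put
\[
\tau_s(\mb Z)=H(\mb Z\mid[\mb Z]_s),\qquad M_s(\mc A)=\max_{\mb x}|\mc A\cap(\mb x+H_s^n)|.
\]
Thus $\tau_0(\mb Z)=H(\mb Z)$ and $M_0(\mc A)=|\mc A|$. If $\mb U$ and $\mb V$ are independent and $0\le s\le l\le r$, conditioning on $\mb V$ gives
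\begin{equation}\label{eq:mono}
H([\mb U+\mb V]_l\mid[\mb U+\mb V]_s)\ge H([\mb U]_l\mid[\mb U]_s).
\end{equation}

\subsection{Definitions}
\begin{definition}[Symmetric MAC]
A memoryless $K$-user MAC with inputs in $\Zq$ and a finite output alphabet $\mc Y$ is symmetric if its law has the form $W(y|x_1+\dots+x_K)$, and there is an action $y\mapsto a*y$ of the additive group $\Zq$ on $\mc Y$ with $W(a*y|a+z)=W(y|z)$ for all $a,y,z$.
\end{definition}
Every channel $Y=X_1+\dots+X_K+N$ with independent noise $N$ is symmetric.

\begin{definition}[Codes and achievable rates]
A code consists of nonempty codebooks $\mc C_1,\dots,\mc C_K\subseteq\Zq^n$ and a decoder $\mc Y^n\to\Zq^n$. An error occurs if the decoder does not output the sum of the transmitted codewords. The average and the maximal error probability are taken over $\mc C_1\times\dots\times\mc C_K$. A nonnegative tuple $(R_1,\dots,R_K)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has $\frac1n\log|\mc C_j|\ge R_j-\epsilon$ for all $j$ and error probability at most $\epsilon$. The two capacity regions are denoted by $\Ravg_K$ and $\Rmax_K$.
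\end{definition}
Both regions are closed, and convex by time sharing. A small maximal error means that the whole sumset $\mc C_1+\dots+\mc C_K$ is a good code for $W$.

Let $Z$ be uniform on $\Zq$, and let $Y$ be its output through $W$. Define
\begin{equation}\label{eq:param}
I_s=I(Z;Y\mid[Z]_s),\qquad C_g=\min_{0\le s\le r-1}\frac{r}{r-s}I_s,\qquad \Delta=I_0-C_g .
\end{equation}
Here $I_0$ is the cut-set bound on each rate, and $C_g$ is the rate of group codes \cite{CF,SP}. Let $\sigma$ be the smallest $s$ that attains the minimum, and put $q=p^\sigma$. Then $\Delta=0$ exactly when $\sigma=0$. If $r=2$ and $\Delta>0$, then $\sigma=1$ and $q=p$. Finally, let
\[
\mc T_K=\Big\{(R_1,\dots,R_K)\ge0:\ \sum_{j=1}^K(R_j-C_g)^+\le\Delta\Big\}.
\]
The \emph{corner points} of $\mc T_K$ are $(I_0,C_g,\dots,C_g)$ and its permutations. Every point of $\mc T_K$ is dominated by a convex combination of them.

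\section{Properties of Codes for Computation}\label{sec:prop}
\subsection{Converse Bounds}
A decodable sum cannot have much entropy inside the cosets of $H_s^n$.

\begin{lem}\label{lem:fano}
Let $\epsilon'=\frac1n+\epsilon\log p^r$ and $0\le s\le r-1$. If a random input $\mb Z$ can be recovered from the output of $W^n$ with error probability at most $\epsilon$, then $\tau_s(\mb Z)\le n(I_s+\epsilon')$. If $\mc S\subseteq\Zq^n$ is a code for $W$ with maximal error at most $\epsilon$, then $\log M_s(\mc S)\le n(I_s+\epsilon')$.
\end{lem}
\begin{proof}
Put $W_s(y|z)=|H_s|^{-1}\sum_{a\in H_s}W(y|z+a)$, which depends on $z$ only through $[z]_s$. By symmetry, the divergence below does not depend on $z$, so it equals its average:
\begin{equation}\label{eq:div}
D\big(W(\cdot|z)\,\|\,W_s(\cdot|z)\big)=I_s\quad\text{for every }z.
\end{equation}
Hence $I(\mb Z;\mb Y\mid[\mb Z]_s)\le\EE D(W^n(\cdot|\mb Z)\|W_s^n(\cdot|\mb Z))=nI_s$. Fano's inequality gives the first claim. For the second, take $\mb Z$ uniform on the intersection of $\mc S$ with a coset.
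\end{proof}

The next two lemmas show that such a restriction forces sums to grow.

\begin{lem}[Sumset bound]\label{lem:sumset}
Let $\mc A,\mc B\subseteq\Zq^n$ be nonempty, $1\le s\le r-1$, and $\mu_s=\sum_{a=1}^s(p^a-1)$. Then
\[
|\mc B|\le M_s(\mc A+\mc B)^{\frac r{r-s}}\left(\frac{|\mc A+\mc B|}{|\mc A|}\right)^{\mu_s}.
\]
\end{lem}

\begin{lem}[Entropy bound]\label{lem:entropy}
Let $\mb U_1,\dots,\mb U_K$ be independent random vectors in $\Zq^n$ with sum $\mb S$. Let $1\le s\le r-1$ and $g\ge\frac r{r-s}\tau_s(\mb S)$. Then
\[
\sum_{j=1}^K\big(H(\mb U_j)-g\big)^+\le2\lceil p^s/2\rceil^2\,\big(H(\mb S)-g\big)^+ .
\]
\end{lem}
\begin{proof}
Both lemmas are proved in Appendix \ref{app:ineq}.
\end{proof}

\begin{remark}
Over $\ZZ_4$, Lemma \ref{lem:sumset} reads $|\mc A||\mc B|\le M^2|\mc A+\mc B|$ with $M=M_1(\mc A+\mc B)$, and it has a short proof. Fix $\mb a\in\mc A$ and $\mb b'\in\mc B$, and suppose $\mb a+\mb b=\mb a'+\mb b'$ with $\mb a'\in\mc A$, $\mb b\in\mc B$. The crossed sum $\mb a'+\mb b=\mb a+\mb b'+2(\mb b-\mb b')$ lies in a known coset of $H_1^n$. So $2\mb b$ takes at most $M$ values, and each of them comes from at most $M$ values of $\mb b$. There are thus at most $M^2|\mc A||\mc B|$ quadruples, and Cauchy--Schwarz gives the bound. The crossed pairs can be atypical, which is why a code with small average error can escape it.
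\end{remark}

\subsection{Packing Bounds}
For $\gamma\ge0$, the next lemma is a $K$-user form of \cite[Theorem 2]{HP} with one uniform layer. A negative $\gamma$ is realized by restricting every user to a coset of a common group code. We need that case when $C_g$ is small.

\begin{lem}[Packing, average error]\label{lem:avg}
Let $U_1,\dots,U_K$ be independent random variables on $\Zq$ with sum $S$. Let $\theta>0$ and $\gamma\in\mathbb R$ satisfy
\begin{equation}\label{eq:pack}
\theta\,\tau_s(S)+\frac{r-s}r\gamma\le I_s,\qquad 0\le s\le r-1 .
\end{equation}
Then the tuple $R_j=(\theta H(U_j)+\gamma)^+$ belongs to $\Ravg_K$.
\end{lem}

Under maximal error, bad words cannot be removed one at a time, since what remains must be a sumset. We remove whole translates instead.

\begin{lem}[Packing, maximal error]\label{lem:max}
The following hold for every $\epsilon>0$ and all large $n$.
\begin{enumerate}
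\item There are a subgroup $\Lambda$ and a subset $\mc A$ of $\Zq^n$ with $|\Lambda|\ge2^{n(C_g-\epsilon)}$ and $|\mc A+\Lambda|\ge2^{n(I_0-\epsilon)}$ such that, for every unit $h$ of $\Zq$, the dilate $h(\mc A+\Lambda)$ is a code for $W$ with maximal error at most $\epsilon$.
\item Suppose $\sigma\ge1$ and all entries of $W$ are positive. Let $k\le\eta n$, where $\eta>0$ is a constant that depends only on $W$, and let $\mc E\subseteq\Zq^k$ satisfy $M_\sigma(\mc E)=1$. Then there are a $k\times n$ matrix $\mb G'$, a subgroup $\Lambda$ with $|\Lambda|\ge2^{n(C_g-\epsilon)}$, and a set $\mc A$ such that $\mc A+\mc E\mb G'+\Lambda$ has $|\mc A||\mc E||\Lambda|\ge2^{n(I_0-\epsilon)}$ distinct elements and is a code for $W$ with maximal error at most $\epsilon$.
\end{enumerate}
\end{lem}
\begin{proof}
Both lemmas are proved in Appendix \ref{app:pack}.
\end{proof}

\section{Computation Over MAC}\label{sec:mac}
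The channel is symmetric in all theorems of this section. Giving $\mc A+\Lambda$ from Lemma \ref{lem:max} to one user and $\Lambda$ to all others achieves a corner point. Hence
\begin{equation}\label{eq:inner}
\mc T_K\subseteq\Rmax_K\subseteq\Ravg_K\subseteq[0,I_0]^K,
\end{equation}
where the last inclusion follows from Lemma \ref{lem:fano} and \eqref{eq:mono}. If $\Delta=0$, all four sets coincide.

\subsection{Maximal Error}
\begin{theorem}\label{thm:max}
Suppose $\Delta>0$ and $K\ge2$, and let $\mu=\sum_{a=1}^\sigma(p^a-1)$.
\begin{enumerate}
\item Every tuple in $\Rmax_K$ satisfies
\begin{equation}\label{eq:outermax}
R_i+\frac1\mu\sum_{j\ne i}(R_j-C_g)^+\le I_0,\qquad i\in[1:K].
\end{equation}
Thus a tuple with $R_i=I_0$ is achievable if and only if $R_j\le C_g$ for all $j\ne i$.
\item If $q=2$, and in particular over $\ZZ_4$, then $\Rmax_K=\mc T_K$.
\item If all entries of $W$ are positive and $0<\nu<q-1$, then $(I_0-\epsilon,\,C_g+\nu\epsilon,\,C_g,\dots,C_g)\in\Rmax_K$ for all small $\epsilon>0$. So for such channels with $\sigma=1$, and in particular over $\ZZ_{p^2}$, the constant $\mu=p-1$ in \eqref{eq:outermax} is the best possible.
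\end{enumerate}
\end{theorem}
\begin{proof}[Outline of the proof]
We add the codebooks one at a time and apply Lemma \ref{lem:sumset} at each step. For part 3, we insert into Lemma \ref{lem:max} the sum of a truncated simplex and the unit vectors. Appendix \ref{app:max} gives the complete proof.
\end{proof}

\subsection{Average Error}
Let $C_{\mathrm{sum}}(K)$ be the maximum of $\sum_jR_j$ over $\Ravg_K$.

\begin{theorem}\label{thm:avg}
Suppose $\Delta>0$. For every $K$, every tuple in $\Ravg_K$ satisfies
\begin{equation}\label{eq:outeravg}
\sum_{j=1}^K(R_j-C_g)^+\le2\lceil q/2\rceil^2\Delta .
\end{equation}
Conversely, $\liminf_{K\to\infty}\big(C_{\mathrm{sum}}(K)-KC_g\big)\ge q\Delta$. If $q=2$, and in particular over $\ZZ_4$, the bounds meet:
\[
C_{\mathrm{sum}}(K)=KC_g+2\Delta-o(1)\qquad\text{as }K\to\infty .
\]
\end{theorem}
\begin{proof}[Outline of the proof]
The converse is Lemma \ref{lem:entropy}. For achievability we use Lemma \ref{lem:avg} with Bernoulli variables so sparse that $q$ users seldom collide in one position. Appendix \ref{app:avg} gives the complete proof.
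\end{proof}

By \eqref{eq:outermax}, the total gain under maximal error is at most $\mu\Delta$. Over $\ZZ_{p^2}$ this is $(p-1)\Delta$, which is less than $q\Delta=p\Delta$. So, for every prime $p$ and every such channel with $\Delta>0$, the two regions differ once $K$ is large. Over $\ZZ_4$ they differ already for two users.

\begin{example}\label{ex:z4}
Take any symmetric MAC over $\ZZ_4$ with $\Delta>0$ and $K=2$. In Lemma \ref{lem:avg}, let $P(U_j=1)=0.02$ and $P(U_j=0)=0.98$. Then $H(U_j)\approx0.14144$, $\tau_0(S)\approx0.24368$ and $\tau_1(S)\approx0.00507$. The choice $\theta=\Delta/(\tau_0-2\tau_1)$, $\gamma=C_g-2\theta\tau_1$ gives $R_1=R_2\ge C_g+0.562\Delta$ under average error. Under maximal error the best equal rate is exactly $C_g+\Delta/2$.

The example in \cite{HP} has additive noise with $P_N=(0.06,0.54,0.04,0.36)$, so that $C_g\approx0.058$ and $\Delta\approx0.502$. Its maximal-error capacity for two equal rates is $C_g+\Delta/2\approx0.309$, which is the rate of transversal group codes. The QGC rate $0.33$ reported there is achievable only under average error. With many users, the total gain is about $0.502$ bits under maximal error and tends to about $1.004$ bits under average error.
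\end{example}

\begin{example}
The sumset bound also applies when ordinary messages are decoded. Consider the interference channel $Y_1=X_1$, $Y_2=X_2$, $Y_3=X_1+X_2+X_3$, where $X_1,X_2\in\ZZ_4$, $X_3\in\{0,2\}$, and receiver $j$ wants message $j$. Its zero-error capacity region is
\[
R_3\le1,\qquad R_1+R_3\le2,\qquad R_2+R_3\le2,\qquad R_1+R_2+3R_3\le4 .
\]
Indeed, the translates of $\mc S=\mc C_1+\mc C_2$ by the words of $\mc C_3$ must be disjoint. Hence $|\mc S||\mc C_3|\le4^n$ and $M_1(\mc S)|\mc C_3|\le2^n$. These give the first three bounds, and Lemma \ref{lem:sumset} gives the fourth. Time sharing among $(2,2,0)$, $(1,0,1)$ and $(0,1,1)$ achieves the region. With vanishing average error, $(0.56,0.56,1)$ is also achievable: treat a uniform $X_3$ as noise, decode $X_1+X_2$ by Example \ref{ex:z4}, and subtract it. Gaps of this kind are the subject of \cite{LVLE}.
\end{example}

\begin{remark}
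Over $\ZZ_{p^2}$, the constant in \eqref{eq:outeravg} is within a factor $O(\log p)$ of the best one. For large $p$, let $K=\lfloor\alpha^2p^2\rfloor$ and let each $U_j$ be uniform on $\{0,1\}$, with integer sum $B$. Then $B$ is determined by its residue modulo $p$ and by $Q=\lfloor(B-K/2)/p+1/2\rfloor$. Since $\EE|Q|\le2\EE|B-K/2|/p\le\alpha$, we have $\tau_1(S)\le H(Q)\le1/4$ for a small absolute constant $\alpha$. Lemma \ref{lem:avg} with $\theta=\Delta/\log(K+1)$ and $\gamma=C_g-\theta/2$ gives the total gain $K\Delta/(2\log(K+1))$.
\end{remark}

\subsection{Coefficients Unknown to the Transmitters}
In compute-and-forward \cite{NG11}, the codebooks are chosen without knowledge of the channel gains. Consider the following analogue. For units $h_1,\dots,h_K$ of $\Zq$, fixed over the block, the input of $W$ is $\sum_jh_j\mb x_j$. The receiver knows the units and must decode this weighted sum. One set of codebooks has to work for all choices of units.

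\begin{theorem}\label{thm:units}
For every $p^r$ and every $K$, the capacity region of this problem is $\mc T_K$, under both average and maximal error.
\end{theorem}
\begin{proof}
See Appendix \ref{app:units}.
\end{proof}

\section{Distributed Source Coding}\label{sec:source}
Let $N$ be any random variable on $\Zq$. We call memoryless sources $X_1,\dots,X_K$ \emph{symmetric} if, given $N$, they are uniform subject to $X_1+\dots+X_K=N$. Encoder $j$ sees $X_j^n$ and sends a message of rate $R_j$. The decoder must recover $N^n$ with vanishing error probability. Let $R_{\mathrm{sum}}(K)$ be the infimum of the achievable sum rates.

Take $\Delta$ and $q$ from \eqref{eq:param} for the channel with additive noise $-N$. For this channel $I_s=(r-s)\log p-H(N|[N]_s)$, so
\[
R_g:=\log p^r-C_g=\max_{0\le s\le r-1}\frac r{r-s}H(N|[N]_s),\qquad\Delta=R_g-H(N).
\]

\begin{theorem}\label{thm:source}
For $K\ge2$ symmetric sources over $\Zq$,
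\[
KR_g-\frac{2K}{K-1}\lceil q/2\rceil^2\Delta\ \le\ R_{\mathrm{sum}}(K)\ \le\ KR_g-q\Delta+o(1),
\]
where $o(1)$ vanishes as $K\to\infty$. In particular, over $\ZZ_4$, $R_{\mathrm{sum}}(K)=KR_g-2\Delta+o(1)$.
\end{theorem}
\begin{proof}[Outline of the proof]
Translates of the codebooks of a $K$-user channel code serve as bins. Conversely, the bins of any $K-1$ encoders form a channel code, with the remaining source in the role of the channel output. Appendix \ref{app:source} gives the complete proof.
\end{proof}

\begin{example}
For the distribution $P_N$ of Example \ref{ex:z4}, the cut-set bound asks for $H(N)\approx1.440$ bits from each encoder, and group codes use $R_g\approx1.942$ bits. As $K\to\infty$, the best code saves about $1.004$ bits over group codes, summed over all $K$ encoders.
\end{example}

\section{Conclusion}\label{sec:concl}
For symmetric channels and sources, codes that are not closed under addition can recover the loss of group codes for only a bounded number of users. Over $\ZZ_4$ they recover the loss of exactly one user under maximal error, and that of two users in the many-user limit under average error. Three problems remain open when $\Delta>0$: the average-error region for a fixed $K\ge2$, the full maximal-error region for $q\ge3$, and the best constant in \eqref{eq:outeravg} for $q\ge3$.

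\appendices
\section{Proofs of Lemmas \ref{lem:sumset} and \ref{lem:entropy}}\label{app:ineq}
The factor $r/(r-s)$ in all our converses comes from the following count of base-$p$ digits.

\begin{lem}\label{lem:window}
Let $1\le s\le r-1$. Let $\mb V$ be a random vector in $\Zq^n$, $T$ a finitely valued random variable, and $t$ a number. Suppose that
\begin{itemize}
\item[(a)] for each $a\in[0:s]$ there is a random vector $\mb Z$ with $\tau_s(\mb Z)\le t$ such that $\mb Z-p^a\mb V$ or $\mb Z+p^a\mb V$ is a function of $T$;
\item[(b)] for each $l$ with $s<l<r$, we have $H([\mb V]_{l-s}|T)+H(\mb V|[\mb V]_l,T)\le t$.
\end{itemize}
Then $H(\mb V|T)\le\frac r{r-s}t$.
\end{lem}
\begin{proof}
Put $e_l=H([\mb V]_{l+1}|[\mb V]_l,T)$ for $l\in[0:r-1]$, so that $\sum_le_l=H(\mb V|T)$. In (a), $[\mb Z]_s$ is a function of $(T,[\mb V]_{s-a})$. Given $T$, the vectors $\mb Z$ and $[\mb V]_{r-a}$ determine each other. Therefore
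\[
t\ge H(\mb Z\mid T,[\mb V]_{s-a})=e_{s-a}+\dots+e_{r-a-1}.
\]
Condition (b) says that $t\ge e_l+\dots+e_{r-1}+e_0+\dots+e_{l-s-1}$. Together these bound all $r$ sums of $r-s$ cyclically consecutive terms. Each $e_l$ occurs in $r-s$ of the sums, so $(r-s)H(\mb V|T)\le rt$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sumset}}
Let $\kappa=|\mc A+\mc B|/|\mc A|$. Pl\"unnecke's inequality, in the form proved in \cite{Pet}, gives a nonempty $\mc X\subseteq\mc A$ such that $|\mc X+\mc B+\dots+\mc B|\le\kappa^m|\mc X|$ for every number $m\ge1$ of copies of $\mc B$.

We claim that for every nonempty $\mc D\subseteq\mc B$ and every $m\ge1$ there is a vector $\mb z$ with
\begin{equation}\label{eq:claim}
|\{\mb d\in\mc D:\mb z+m\mb d\in\mc A\}|\ge|\mc D|/\kappa^m .
\end{equation}
This is a standard count of additive quadruples \cite[Chapter 2]{TV}. The map $(\mb x,\mb d)\mapsto\mb x+m\mb d$ takes at most $\kappa^m|\mc X|$ values on $\mc X\times\mc D$. By Cauchy--Schwarz, the equation $\mb x+m\mb d=\mb x'+m\mb d'$ has at least $|\mc X||\mc D|^2/\kappa^m$ solutions. Some pair $(\mb x,\mb d')$ thus occurs in at least $|\mc D|/\kappa^m$ of them, and these have distinct $\mb d$. Take $\mb z=\mb x-m\mb d'$.

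Starting from $\mc B$, apply \eqref{eq:claim} successively with $m=p^a-1$ for $a=1,\dots,s$. This gives $\mc D\subseteq\mc B$ with $|\mc D|\ge|\mc B|/\kappa^{\mu_s}$, and vectors $\mb z_a$ such that
\begin{equation}\label{eq:inside}
\mb z_a+(p^a-1)\mb d+\mb d'\in\mc A+\mc B\qquad\text{for all }\mb d,\mb d'\in\mc D,\ a\in[0:s].
\end{equation}
Here $\mb z_0$ is any element of $\mc A$.

We apply Lemma \ref{lem:window} with $\mb V$ uniform on $\mc D$, $T$ constant, and $t=\log M_s(\mc A+\mc B)$. Every random vector with values in $\mc A+\mc B$ has $\tau_s\le t$. So (a) holds with $\mb Z=\mb z_a+p^a\mb V$, by \eqref{eq:inside}.

For (b), let $\mb V'$ be a conditionally independent copy of $\mb V$ given $[\mb V]_l$. Put $\mb Z=\mb z_s+(p^s-1)\mb V+\mb V'$, which lies in $\mc A+\mc B$. Then $[\mb Z]_l=[\mb z_s+p^s\mb V]_l$ is in one-to-one correspondence with $[\mb V]_{l-s}$, and $[\mb Z]_s$ is constant. Hence
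\[
t\ge H(\mb Z)\ge H([\mb Z]_l)+H(\mb Z|\mb V)=H([\mb V]_{l-s})+H(\mb V|[\mb V]_l).
\]
Lemma \ref{lem:window} gives $\log|\mc D|\le\frac r{r-s}t$, and the result follows. \qed

\subsection{Proof of Lemma \ref{lem:entropy}}
By \eqref{eq:mono}, deleting a summand increases neither $\tau_s(\mb S)$ nor $H(\mb S)$. We may therefore assume that $H(\mb U_j)>g$ for all $j$, and hence $H(\mb S)>g$. Write $t=\tau_s(\mb S)$ and $\mb S_J=\sum_{i\in J}\mb U_i$.

Fix $j$, and let $J_1,\dots,J_{p^s}$ be disjoint subsets of $[1:K]\setminus\{j\}$. We first show that
\begin{equation}\label{eq:looks}
H(\mb U_j)\le g+\sum_{b=1}^{p^s}\big[H(\mb S_{J_b}+\mb U_j)-H(\mb S_{J_b})\big].
\end{equation}
Put $\mb V=\mb U_j$, $\mb T_b=\mb S_{J_b}+\mb V$ and $T=(\mb T_1,\dots,\mb T_{p^s})$. Since $I(\mb V;T)=H(T)-\sum_bH(\mb S_{J_b})$ is at most the sum in \eqref{eq:looks}, it suffices to show $H(\mb V|T)\le g$. For $a\in[0:s]$ let
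\[
\mb Z_a=\sum_{b\le p^a}\mb S_{J_b}=\sum_{b\le p^a}\mb T_b-p^a\mb V .
\]
Then $\tau_s(\mb Z_a)\le t$ by \eqref{eq:mono}, which is condition (a) of Lemma \ref{lem:window}. Also, $[\mb Z_s]_s$ is a function of $T$. For $s<l<r$, two uses of \eqref{eq:mono} give
\begin{align*}
t=H([\mb S]_l|[\mb S]_s)+H(\mb S|[\mb S]_l)&\ge H([\mb Z_s]_l\mid[\mb Z_s]_s)+H(\mb V|[\mb V]_l)\\
&\ge H([\mb V]_{l-s}|T)+H(\mb V|[\mb V]_l,T).
\end{align*}
This is condition (b), so \eqref{eq:looks} holds.

Let $\ell=\lceil p^s/2\rceil$. If $K\le2\ell$, the lemma follows from $H(\mb U_j)\le H(\mb S)$. Otherwise $L=\lfloor(K-1)/\ell\rfloor\ge2$. Let $f_m$ be the average of $H(\mb S_J)$ over all $J$ of size $m$, and let $d_m=f_{m+1}-f_m\ge0$. For $m\in[1:L-1]$, use \eqref{eq:looks} with $\ell$ sets of size $m$ and $p^s-\ell\le\ell$ sets of size $L-m$. They fit, because $\ell L\le K-1$. Averaging over all relabelings of the users gives
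\[
f_1-g\le\ell\,(d_m+d_{L-m}).
\]
Summing over $m$ gives $(L-1)(f_1-g)\le2\ell(f_L-f_1)\le2\ell(H(\mb S)-f_1)$, that is,
\[
(L-1+2\ell)(f_1-g)\le2\ell\,(H(\mb S)-g).
\]
Finally $L\ge K/\ell-1$, so $L-1+2\ell\ge K/\ell$. Hence $K(f_1-g)\le2\ell^2(H(\mb S)-g)$. \qed

\section{Proofs of Lemmas \ref{lem:avg} and \ref{lem:max}}\label{app:pack}
Fix a small $\delta>0$, and define the list
\[
\mc L(\mb y)=\{\mb z\in\Zq^n:W^n(\mb y|\mb z)>2^{n(I_s-\delta)}W_s^n(\mb y|\mb z)\text{ for all }s\in[0:r-1]\}.
\]
Let $\mc L_0$ be the random list obtained when $\mb 0$ is sent. By symmetry, the list obtained when $\mb z$ is sent is distributed as $\mb z+\mc L_0$. By \eqref{eq:div} and the law of large numbers, $P\{\mb 0\in\mc L_0\}\to1$. Summing the defining inequality over $\mb z\in\mc L(\mb y)\cap H_s^n$ gives
\begin{equation}\label{eq:list}
|\mc L(\mb y)\cap H_s^n|\le|H_s^n|\,2^{-n(I_s-\delta)}.
\end{equation}
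Say that $\mb d\in\Zq^k$ has \emph{level} $s$ if $\mb d\in H_s^k\setminus H_{s+1}^k$. For such $\mb d$ and a uniformly random $k\times n$ matrix $\mb G$, the vector $\mb d\mb G$ is uniform on $H_s^n$. So, with $\mb G$ independent of $\mc L_0$,
\begin{equation}\label{eq:pair}
P\{\mb d\mb G\in\mc L_0\}\le2^{-n(I_s-\delta)}.
\end{equation}
Counting competitors by their level, as we do below, follows \cite{SP,HP}.

\subsection{Proof of Lemma \ref{lem:avg}}
Write $\tau_s=\tau_s(S)$. Since $\Ravg_K$ is closed, we may decrease $\gamma$ slightly and assume that $\theta(\tau_s+\delta)+\frac{r-s}r\gamma\le I_s-2\delta$ for all $s$. Put $m=\lfloor\theta n\rfloor$. Write $\lfloor n\gamma/\log p^r\rfloor=k_+-k_-$, where $k_+,k_-\ge0$ and one of them is zero. Let $k=m+k_+$.

\emph{Encoding.} Let $\mb U_j\in\Zq^k$ consist of $m$ independent copies of $U_j$, followed by $k_+$ independent uniform symbols. These vectors are independent across users; let $\mb S$ be their sum. Draw independent uniform matrices $\mb G$ and $\mb F$ of sizes $k\times n$ and $k\times k_-$. User $j$ sends $\mb U_j\mb G$. For the moment, the receiver is told $\mb S\mb F$.

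\emph{Decoding.} Let $\mc S$ be the set of $\mb w$ in the support of $\mb S$ such that
\[
P\{\mb S=\mb w\mid[\mb S]_s=[\mb w]_s\}\ge2^{-m(\tau_s+\delta)}p^{-k_+(r-s)}\quad\text{for all }s\in[0:r-1].
\]
Then $P\{\mb S\in\mc S\}\to1$ and $M_s(\mc S)\le2^{m(\tau_s+\delta)}p^{k_+(r-s)}$. The receiver looks for a unique $\mb w\in\mc S$ with $\mb w\mb F=\mb S\mb F$ and $\mb w\mb G\in\mc L(\mb Y)$. Sort the competitors by the level of $\mb w-\mb S$. By \eqref{eq:pair}, the probability of not finding $\mb S$ is at most
\[
o(1)+\sum_{s=0}^{r-1}2^{m(\tau_s+\delta)}p^{(k_+-k_-)(r-s)}2^{-n(I_s-\delta)}\le o(1)+r2^{-n\delta}.
\]

\emph{Codebooks.} Let the label of $\mb U_j$ consist of $\mb U_j\mb F$ and the type of its first $m$ symbols. Given the matrices and the labels, the $\mb U_j$ are independent and uniform on sets $\mc U_j$. Moreover, $\mb S\mb F$ is then a constant, so the receiver need not be told it.

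Each user has at most $(m+1)^{p^r}p^{rk_-}$ labels. So, with probability tending to one, its label has probability at least $2^{-n\delta}p^{-rk_-}$, while the value of $\mb U_j$ has probability at most $2^{-m(H(U_j)-\delta)}p^{-rk_+}$. In that case
\[
|\mc U_j|\ge2^{m(H(U_j)-\delta)-n\delta}p^{r(k_+-k_-)}.
\]
Fix matrices and labels for which this holds for all $j$ and the conditional error probability is $\epsilon_n=o(1)$.

Delete from each $\mc U_j$ the vectors whose conditional error probability is at least $1/2$. This removes a fraction at most $2\epsilon_n$, and multiplies the error probability by at most $(1-2\epsilon_n)^{-K}$. Two distinct remaining vectors $\mb u,\mb u'$ of one user have $\mb u\mb G\ne\mb u'\mb G$. Otherwise they would induce the same joint law of $\mb Y$ and the other users' vectors, while requiring different estimates of $\mb S$, and their success probabilities would add up to at most one. The images of the remaining sets under $\mb G$ are the codebooks, and the decoder outputs $\mb w\mb G$. Letting $\delta\to0$ gives the stated rates. \qed

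\subsection{Proof of Lemma \ref{lem:max}}
We treat part 1 as the case $k=0$, in which $\mc E$ is a single point.

\emph{The inner code.} Let $k_g=\lfloor n(C_g-2r\delta)^+/\log p^r\rfloor$. Let $\mb G$ be a uniformly random $(k+k_g)\times n$ matrix. Its first $k$ rows form $\mb G'$, and the others generate $\Lambda$. Consider the nonzero vectors $\mb d=(\mb e-\mb e',\mb v)$ with $\mb e,\mb e'\in\mc E$ and $\mb v\in\Zq^{k_g}$.

Those with $\mb e=\mb e'$ exist only if $k_g\ge1$, and then at most $p^{k_g(r-s)}\le2^{n(I_s-2\delta)}$ of them have level $s$. Those with $\mb e\ne\mb e'$ have level $s<\sigma$, because $M_\sigma(\mc E)=1$. At most $p^{rk}2^{nC_g(r-s)/r}$ of them have level $s$. By the definition of $\sigma$ we have $\frac{r-s}rC_g<I_s$ for $s<\sigma$. So this number is also at most $2^{n(I_s-2\delta)}$ once $\eta$ and $\delta$ are small in terms of $W$.

By \eqref{eq:pair}, we can fix $\mb G$ so that, with probability $1-o(1)$, the list $\mc L_0$ contains $\mb 0$ and none of the vectors $\mb d\mb G$. In particular, none of these vectors is zero. Hence $\mc D=\mc E\mb G'+\Lambda$ has $|\mc E||\Lambda|$ elements, $|\Lambda|=p^{rk_g}$, and
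\begin{equation}\label{eq:innercode}
P\{\mc L_0\cap(\mc D-\mc D)=\{\mb 0\}\}=1-o(1).
\end{equation}

\emph{The translates.} Let $\mc F=\{\mb y:\mc L(\mb y)\cap\mc D\ne\emptyset\}$ and
\[
\xi(\mb z)=W^n(\mc F|\mb z)=P\{(\mb z+\mc L_0)\cap\mc D\ne\emptyset\}.
\]
The function $\xi$ is invariant under shifts by $\Lambda$. For uniform $\mb Z$, \eqref{eq:list} with $s=0$ gives $\EE\xi(\mb Z)\le\pi$, where $\pi=|\mc D|2^{-n(I_0-\delta)}$. Draw $J=\lceil2^{-n\delta}/\pi\rceil$ independent uniform vectors $\mb a_1,\dots,\mb a_J$, so that $(J-1)\pi\le2^{-n\delta}$. Call an index $i$ \emph{good} if
\begin{equation}\label{eq:good}
\sum_{l\ne i}\xi(\mb a_i+\mb e\mb G'-\mb a_l)\le n^{-1/2}\qquad\text{for all }\mb e\in\mc E .
\end{equation}
We show below that each index is good with probability $1-o(1)$. Fix a draw with at least $J/2$ good indices, and let $\mc A$ consist of the corresponding vectors. The good translates $\mb a_i+\mc D$ are disjoint, since $\xi=1-o(1)$ on $\mc D$. So $|\mc A+\mc D|=|\mc A||\mc D|\ge2^{n(I_0-2\delta)-1}$. The decoder outputs the unique word of $\mc A+\mc D$ in the list. By \eqref{eq:innercode} and \eqref{eq:good}, every word has error probability at most $o(1)+n^{-1/2}$. Taking $\delta$ small in terms of $\epsilon$ then proves the lemma.

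\emph{Part 1.} By Markov's inequality, \eqref{eq:good} fails with probability at most $\sqrt n\,2^{-n\delta}$. For a unit $h$, the vectors $h\mb a_l$ are also independent and uniform, and $h\Lambda=\Lambda$. We may therefore require a good index to satisfy \eqref{eq:good} for all these finitely many dilates.

\emph{Part 2.} We use the hypercontractivity theorem of Ahlswede and G\'acs \cite{AG} in the following form. If all entries of $W$ are positive, there is $c>0$ such that, for every $n$, every $\mc F\subseteq\mc Y^n$ and uniform $\mb Z$,
\[
\EE\big[W^n(\mc F|\mb Z)^2\big]\le\big(\EE\,W^n(\mc F|\mb Z)\big)^{1+c}.
\]
For a fixed $i$, condition \eqref{eq:good} involves $|\mc E|(J-1)$ terms. The probability that one of them exceeds $n^{-2}$ is at most
\[
|\mc E|(J-1)n^4\pi^{1+c}\le n^4p^{rk}\pi^c\le n^4p^{rk(1+c)}2^{-nc(\Delta-\delta)}.
\]
This tends to zero if $\delta<\Delta/2$ and $(1+c)\eta\log p^r<c\Delta/2$.

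Now fix $\mb e$ and $\mb a_i$, and let $\Sigma$ be the sum in \eqref{eq:good} with every term truncated at $n^{-2}$. The terms are independent, and $e^x\le1+2x$ on $[0,1]$. Hence $\EE e^{n^2\Sigma}\le\exp(2n^22^{-n\delta})\le2$ for large $n$, and $P\{\Sigma>n^{-1/2}\}\le2e^{-n^{3/2}}$. A union bound over the at most $p^{rk}$ choices of $\mb e$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:max}}\label{app:max}
\emph{Part 1.} Take a code with maximal error at most $\epsilon$, and let $\mc S=\mc C_1+\dots+\mc C_K$. By Lemma \ref{lem:fano}, $\log|\mc S|\le n(I_0+\epsilon')$ and $\frac r{r-\sigma}\log M_\sigma(\mc S)\le n(C_g+r\epsilon')$. The sum of any subfamily of the codebooks has a translate inside $\mc S$, so it obeys the same bounds. Start from $\mc C_i$ and add the other codebooks one at a time. By Lemma \ref{lem:sumset}, adding $\mc C_j$ raises the logarithm of the size by at least $\frac1\mu(\log|\mc C_j|-n(C_g+r\epsilon'))^+$. Summing, and letting $n\to\infty$ and $\epsilon\to0$, gives \eqref{eq:outermax}. The statement about $R_i=I_0$ follows with \eqref{eq:inner}.

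\emph{Part 2.} If $q=2$, then $\mu=1$. A tuple with all rates at most $C_g$ lies in $\mc T_K$. Otherwise choose $i$ with $R_i>C_g$; then \eqref{eq:outermax} is the inequality that defines $\mc T_K$. The reverse inclusion is \eqref{eq:inner}.

\emph{Part 3.} The construction is a truncated form of the simplex examples familiar from sumset theory; see for instance \cite{HRY}. Fix a large integer $D$, and let $\mc B$ be the set of the $D$ unit vectors of $\Zq^D$. For $L\in\ZZ$, let $\mc X_L$ be the set of vectors in $[0:q-2]^D$ whose entries have integer sum $L$. Put $\lambda=D^{-1/(q-1)}$, choose $L$ to maximize $|\mc X_L|\lambda^L$, and write $\mc X=\mc X_L$.

All vectors of $\mc X+\mc B$ have entries in $[0:q-1]$, so $M_\sigma(\mc X+\mc B)=1$. Such a vector either lies in $\mc X_{L+1}$ or has exactly one entry equal to $q-1$. In the second case, replacing that entry by zero gives an element of $\mc X_{L-q+2}$. By the choice of $L$,
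\[
|\mc X+\mc B|\le|\mc X_{L+1}|+D|\mc X_{L-q+2}|\le(\lambda^{-1}+D\lambda^{q-2})|\mc X|=\kappa|\mc X|,\qquad\kappa:=2D^{1/(q-1)}.
\]
Let $m=\lfloor\eta n/D\rfloor$, and apply part 2 of Lemma \ref{lem:max} to the Cartesian power $\mc E=(\mc X+\mc B)^m$. Define
\[
\mc C_1=\mc A+\mc X^m\mb G'+\Lambda,\qquad\mc C_2=\mc B^m\mb G'+\Lambda,\qquad\mc C_j=\Lambda\quad(j\ge3).
\]
Their sumset is $\mc A+\mc E\mb G'+\Lambda$, so the maximal error is small. Both $\mc X^m$ and $\mc B^m$ have translates inside $\mc E$. Hence $|\mc C_1|=|\mc A||\mc X|^m|\Lambda|\ge|\mc A||\mc E||\Lambda|/\kappa^m$ and $|\mc C_2|=D^m|\Lambda|$. It follows that
\[
\Big(I_0-\frac\eta D\log\kappa,\ C_g+\frac\eta D\log D,\ C_g,\dots,C_g\Big)\in\Rmax_K .
\]
The ratio $\log D/\log\kappa$ tends to $q-1$, so it exceeds $\nu$ for large $D$. Time sharing with the corner point finishes the proof. \qed

\section{Proof of Theorem \ref{thm:avg}}\label{app:avg}
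\emph{Converse.} Take a code with average error at most $\epsilon$. Let $\mb U_j$ be independent and uniform on $\mc C_j$, with sum $\mb S$. Lemma \ref{lem:fano} gives $H(\mb S)\le n(I_0+\epsilon')$ and $\frac r{r-\sigma}\tau_\sigma(\mb S)\le n(C_g+r\epsilon')$. Apply Lemma \ref{lem:entropy} with $s=\sigma$ and $g=n(C_g+r\epsilon')$. Dividing by $n$ and passing to the limit gives \eqref{eq:outeravg}.

\emph{Achievability.} Fix $\beta>1/(q-1)$, let $K$ be large, and put $\lambda=K^{-\beta}$. Let $U_j$ equal $1$ with probability $\lambda/K$ and $0$ otherwise. Unless at least $p^s$ of these variables equal $1$, we have $S=[S]_s$. The exception has probability at most $\binom K{p^s}(\lambda/K)^{p^s}\le\lambda^{p^s}$. By Fano's inequality,
\[
\tau_s(S)\le b_s:=h_2(\lambda^{p^s})+\lambda^{p^s}\log p^r=(1+o(1))\,p^s\beta\lambda^{p^s}\log K .
\]
Choose $\theta=\Delta/b_0$ and $\gamma=C_g-r\theta b_\sigma$. Then \eqref{eq:pack} holds for large $K$, as follows.
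\begin{itemize}
\item For $s=0$, its left side is at most $\Delta+C_g=I_0$.
\item For $0<s<\sigma$, we have $\theta b_s\to0$ and $\frac{r-s}rC_g<I_s$.
\item For $s\ge\sigma$, we have $\tau_s(S)\le\tau_\sigma(S)\le b_\sigma$ and $\frac{r-s}r\gamma\le I_s-\theta b_\sigma$.
\end{itemize}
Lemma \ref{lem:avg} now gives
\[
C_{\mathrm{sum}}(K)-KC_g\ge K\theta\,h_2(\lambda/K)-rK\theta b_\sigma .
\]
The first term tends to $\Delta(1+\beta)/\beta$. The second is $O(K\lambda^{q-1})$ and tends to zero. As $\beta$ decreases to $1/(q-1)$, the factor $(1+\beta)/\beta$ increases to $q$. \qed

\section{Proof of Theorem \ref{thm:units}}\label{app:units}
\emph{Achievability.} Give $\mc A+\Lambda$ from part 1 of Lemma \ref{lem:max} to user $i$, and $\Lambda$ to the others. The weighted sumset is $h_i(\mc A+\Lambda)$, which has small maximal error. Time sharing among these corner points gives $\mc T_K$.

\emph{Converse.} If $\Delta=0$, it follows from \eqref{eq:inner}. Suppose $\sigma\ge1$, and take a code with average error at most $\epsilon$ for all choices of units. Let $\mb U_j$ be independent and uniform on $\mc C_j$, and put $t=n(I_\sigma+\epsilon')$. By Lemma \ref{lem:fano} and \eqref{eq:mono}, every combination of some of the $\mb U_j$ with unit coefficients has $\tau_\sigma\le t$.

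Let $j\notin J\subseteq[1:K]$, and put $\mb V=\mb U_j$ and $T=\mb S_J+\mb V$. We check the conditions of Lemma \ref{lem:window} with $s=\sigma$. In (a), take $\mb Z=\mb V$ for $a=0$. For $a\ge1$ take $\mb Z=\mb S_J+(1+p^a)\mb V=T+p^a\mb V$, noting that $1+p^a$ is a unit. For (b), let $\mb Z=T+q\mb V$. Then $[\mb Z]_\sigma$ is a function of $T$, and $(1+q)\mb V$ is an independent summand of $\mb Z$. So
\[
t\ge H([\mb Z]_l|[\mb Z]_\sigma)+H(\mb Z|[\mb Z]_l)\ge H([\mb V]_{l-\sigma}|T)+H(\mb V|[\mb V]_l).
\]
Thus $H(\mb V|T)\le n(C_g+r\epsilon')$, and
\[
H(\mb S_J+\mb U_j)-H(\mb S_J)=I(\mb V;T)\ge H(\mb U_j)-n(C_g+r\epsilon').
\]
If no rate exceeds $C_g$, there is nothing to prove. Otherwise, start from one user with $R_j>C_g$ and add the other such users one at a time. The final entropy is at most $n(I_0+\epsilon')$. In the limit this gives $C_g+\sum_j(R_j-C_g)^+\le I_0$. \qed

\section{Proof of Theorem \ref{thm:source}}\label{app:source}
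The channel in this proof is $Y=\sum_jX_j-N$. By \eqref{eq:inner}, both bounds of Theorem \ref{thm:avg} remain true when $\Delta=0$.

\emph{Achievability.} Take a $K$-user code $\mc C_1,\dots,\mc C_K$ with small average error. For each $j$, draw $\lceil np^{rn}/|\mc C_j|\rceil$ independent uniform vectors in $\Zq^n$. Encoder $j$ sends the index of the first of its vectors $\mb t_j$ for which $\mb U_j=\mb X_j-\mb t_j$ lies in $\mc C_j$. For every value of the sources, the search fails with the same probability, which is at most $e^{-n}$. Given the sources and the success of all searches, the $\mb U_j$ are independent and uniform on their codebooks. They are therefore independent of $\mb N$.

The decoder knows $-\sum_j\mb t_j=\sum_j\mb U_j-\mb N$, which is distributed as the channel output. It decodes $\sum_j\mb U_j$ and so obtains $\mb N$. Some fixed choice of the random vectors does at least as well as the average. Hence $R_{\mathrm{sum}}(K)\le K\log p^r-C_{\mathrm{sum}}(K)$, and Theorem \ref{thm:avg} gives the upper bound.

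\emph{Converse.} Take a source code with at most $2^{n(R_j+\epsilon)}$ messages for encoder $j$ and error probability at most $\epsilon$. Fix $i$. The vectors $\mb X_j$, $j\ne i$, are uniform, mutually independent, and independent of $\mb N$. Given their messages, they remain independent of each other and of $\mb N$, and each is uniform on its bin.

The bin of $\mb X_j$ has fewer than $p^{rn}2^{-n(R_j+2\epsilon)}$ elements with probability at most $2^{-n\epsilon}$. For large $n$ we can therefore fix these $K-1$ messages so that every bin has at least that size and the conditional error probability is at most $2\epsilon$.

Use these bins as codebooks. The channel output $\sum_{j\ne i}\mb X_j-\mb N$ equals $-\mb X_i$. From it the receiver computes the message of encoder $i$, runs the source decoder to get $\mb N$, and so obtains $\sum_{j\ne i}\mb X_j$. Thus the rates $(\log p^r-R_j)^+$, $j\ne i$, lie in $\Ravg_{K-1}$. By \eqref{eq:outeravg},
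\[
\sum_{j\ne i}(R_g-R_j)\le2\lceil q/2\rceil^2\Delta .
\]
Summing over $i$ and dividing by $K-1$ gives the lower bound. \qed

\end{document}
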